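\documentclass[runningheads]{llncs}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert_{2}}
\newcommand{\Lnorm}[1]{\lVert#1\rVert_{L^{2}}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\prob}[1]{\operatorname{Pr}\left(#1\right)}

\begin{document}

\title{Universalizing an Adversarial Attack from Few Examples:\\
A Proof using Cauchy--Schwarz and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Proof using Cauchy--Schwarz and Counting}
\institute{}
\maketitle

\begin{abstract}
A single perturbation can make a neural network change its prediction on many
different inputs. Kamath et al.~\cite{Kamath20} obtain such a perturbation as
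the top singular vector of a few input-dependent attack directions in $\R^{d}$.
Their main theorem says that $O(\epsilon^{-2} r \log d)$ samples determine this
vector up to error $\epsilon/\gamma$, where $r$ is the intrinsic dimension of
the attack directions and $\gamma$ is their relative spectral gap. Its proof
quotes a covariance estimation bound that rests on Lieb's concavity theorem. In
this paper, we give a self-contained proof of about a page. We expand a trace
moment, bound each term using the Cauchy--Schwarz inequality, and count the
terms as one would for scalar random variables. The argument needs no matrix
exponentials, symmetrization, Khintchine inequality or exchangeable pairs. It
shows directly that $60\,\epsilon^{-2} r \lceil \log (r/\beta) \rceil$ samples
suffice with probability $1-\beta$.
\end{abstract}

\section{Introduction} \label{sec:intro}
Accurate image classifiers can be misled by very small changes to their input,
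as Szegedy et al.~\cite{Szegedy13} discovered. An \emph{input-dependent} attack
$\A$ on a classifier $f$, such as FGSM~\cite{Goodfellow15} or
DeepFool~\cite{Dezfooli16}, looks for a short vector $\A(x)$ with
$f(x+\A(x)) \neq f(x)$ separately for each input $x$. A \emph{universal}
attack~\cite{Dezfooli17,Khrulkov18} uses one vector for all inputs.

Kamath et al.~\cite{Kamath20} pass from the first kind of attack to the second
by taking the top singular vector of the attack directions on a small test
sample. They support this method, SVD-Universal, with two theorems. The first
bounds the fooling rate of the top eigenvector of the second moment matrix $M$
of the attack directions, and has a short, direct proof. The second, which we
regard as their main theorem, shows that a small sample suffices to find this
eigenvector. They deduce it from the covariance estimation bound in
Vershynin's book~\cite[Theorem 5.6.1 and Remark 5.6.3]{Vershynin18} and the
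theorems of Weyl and Davis--Kahan. The difficulty lies in the covariance bound,
which comes from the matrix Bernstein inequality, and thus from Lieb's concavity
theorem~\cite{Tropp12}.

Two questions suggest themselves: (a) Can the sample bound be proved without any
of the usual tools for noncommuting random matrices? (b) Can such a proof keep
the linear dependence on the intrinsic dimension and the logarithmic dependence
on the failure probability? The answer to each is yes.

The contributions of this paper are the following.

\noindent $\bullet$ We bound the expected trace of a product of centered sample
matrices by reading the product from right to left. Each sample contributes a
factor $\norm{M}^{1/2}$ where it first appears, and again where it last appears
and can be averaged out. The way the samples interleave plays no role.

\noindent $\bullet$ Summing this bound over all products takes one line and
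gives the main theorem of \cite{Kamath20}, including its high-probability form,
with an explicit constant and with $\log r$ in place of $\log d$
(Theorem~\ref{thm:sample}).

\noindent $\bullet$ For completeness, we also prove the fooling rate bound of
\cite{Kamath20} (Theorem~\ref{thm:eigen}), making its sign convention explicit.
Here we only condense the original argument.

\section{Related Work}
The simplest earlier proofs of the covariance bound that we know are those of
Tropp~\cite{Tropp16} and Mackey et al.~\cite{Mackey14}. Tropp proves a GM--AM
trace inequality and uses it to derive a matrix Khintchine inequality. He then
symmetrizes, and controls the random variance that appears by a further bound
for positive semidefinite sums. The result is an estimate in expectation, and
tail bounds are left to a separate concentration inequality. Mackey et al.\
construct an exchangeable pair and use a mean value trace inequality to prove a
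matrix Burkholder--Davis--Gundy inequality, after which they too control a
random variance. Both proofs need a trace inequality that brings noncommuting
factors together. In our proof the factors stay where they are, no auxiliary
random variables are introduced, and the only variance that appears is
deterministic.

The covariance bound itself goes back to Rudelson~\cite{Rudelson99}, who used
the noncommutative Khintchine inequality. Ahlswede and Winter~\cite{Ahlswede02}
and Oliveira~\cite{Oliveira10} rely on the Golden--Thompson inequality instead.
Bounds free of the ambient dimension are also known, for example from Hsu et
al.~\cite{Hsu11} and Minsker~\cite{Minsker17}. The improvement from $\log d$ to
$\log r$ already follows from \cite{Minsker17}, so we claim novelty for the
proof and not for the rate. Dohmatob et al.~\cite{Dohmatob22} give a later
analysis of SVD-based universal attacks.

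Our argument has several precedents. Expanding a moment and discarding the terms
with an unrepeated index is the classical moment method.
Buchholz~\cite{Buchholz01} proves operator Khintchine inequalities by bounding
the contribution of each pairing through repeated Cauchy--Schwarz.
Boedihardjo~\cite{Boedihardjo15} compares moments of uncentered positive
semidefinite sums with scalar moments term by term, using the H\"older and
Araki--Lieb--Thirring inequalities. The closest in spirit is the recent work of
Bandeira et al.~\cite{Bandeira26}, who let a Gaussian matrix act on a space of
random vectors and split this action into creation and annihilation operators.
They point to a related strategy in Heidary's work on the Nelson--Nguyen
conjecture, and announce operator-theoretic proofs of Bernstein-type
inequalities. Our inequalities (\ref{eq:first}) and (\ref{eq:last}) can be read
as bounds on a creation operator and its adjoint. We apply them to one product
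at a time, and so need no orthogonal polynomials, commutation relations or
number operator.

\section{SVD-Universal: Notation and Setting} \label{sec:univ}
Let $X \in \R^{d}$, with $d \geq 2$, be the input part of a random example from
a data distribution $\mathcal{D}$. Fix a classifier $f : \R^{d} \to [k]$ and an
attack $\A : \R^{d} \to \R^{d}$. The \emph{fooling rate} of $\A$ is
$\prob{f(X+\A(X)) \neq f(X)}$. As is implicit in \cite{Kamath20}, all maps are
measurable and $\A(X) \neq 0$ almost surely. Define
\[
a = \frac{\A(X)}{\norm{\A(X)}} \qquad \text{and} \qquad M = \E[aa^{T}].
\]
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm
of a matrix, $\preceq$ for the positive semidefinite order, and $\log$ for the
natural logarithm. Let $\lambda = \norm{M}$ be the largest eigenvalue of $M$,
with unit eigenvector $v$. Since $M \succeq 0$ and $\tr M = 1$, the
\emph{intrinsic dimension} $r = \tr M/\norm{M}$ equals $1/\lambda$ and satisfies
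$1 \leq r \leq d$.

Running the attack on $m$ i.i.d.\ test inputs gives independent copies
$a_{1}, \dotsc, a_{m}$ of $a$. SVD-Universal outputs a top right singular vector
$\tilde{v}$ of the matrix with rows $a_{1}^{T}, \dotsc, a_{m}^{T}$.
Equivalently, $\tilde{v}$ is a unit eigenvector of
\[
\tilde{M} = \frac{1}{m} \sum_{i=1}^{m} a_{i} a_{i}^{T}
\]
for its largest eigenvalue $\tilde{\lambda} = \norm{\tilde{M}}$. The sign of an
eigenvector is arbitrary, and we fix it so that $\inner{v}{\tilde{v}} \geq 0$.

\section{Theoretical Analysis by Cauchy--Schwarz and Counting}
We take the two theorems of \cite{Kamath20} in their original order. The first
explains why $v$ is worth estimating. It uses their \emph{halfspace assumption}:
if $f(x+\A(x)) \neq f(x)$, then $f(x+z) \neq f(x)$ for every $z$ with
$\inner{z}{\A(x)} \geq \norm{\A(x)}^{2}$.

\begin{theorem}[{\cite[Theorem 1]{Kamath20}}] \label{thm:eigen}
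Suppose that the halfspace assumption holds and that
$\rho = \sup_{x} \norm{\A(x)}$ is finite. For $0 < \delta < \sqrt{\lambda}$, the
vector $u = (\rho/\delta) v$ satisfies
\[
\prob{f(X+u) \neq f(X) \text{ or } f(X-u) \neq f(X)}
\geq \prob{f(X+\A(X)) \neq f(X)} - \frac{1-\lambda}{1-\delta^{2}}.
\]
\end{theorem}
\begin{proof}
The variable $1 - \inner{a}{v}^{2}$ is nonnegative with mean $1-\lambda$, so
Markov's inequality gives
$\prob{\abs{\inner{a}{v}} < \delta} \leq (1-\lambda)/(1-\delta^{2})$. Outside
this event, $\abs{\inner{u}{\A(X)}} \geq \rho \norm{\A(X)} \geq
\norm{\A(X)}^{2}$. Hence one of $u$ and $-u$ fools $f$ at $X$ whenever $\A(X)$
does. \qed
\end{proof}

We now come to the main theorem, which assumes nothing about the classifier.

\begin{theorem} \label{thm:sample}
Suppose that the second largest eigenvalue of $M$ is at most
$(1-\gamma)\lambda$. Let $0 < \epsilon < \gamma$ and $0 < \beta < 1$. If
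\[
m \geq 60\, \epsilon^{-2}\, r\, \lceil \log (r/\beta) \rceil,
\]
then $\norm{v - \tilde{v}} \leq \epsilon/\gamma$ with probability at least
$1-\beta$.
\end{theorem}
\begin{proof}
Let $Z_{i} = a_{i} a_{i}^{T} - M$ and
$S = \sum_{i=1}^{m} Z_{i} = m(\tilde{M} - M)$. Since $a_{i} a_{i}^{T}$ is an
orthogonal projection and $0 \preceq M \preceq I$,
\begin{equation} \label{eq:basic}
\E Z_{i} = 0, \qquad \norm{Z_{i}} \leq 1, \qquad
\E Z_{i}^{2} = M - M^{2} \preceq M \preceq \lambda I.
\end{equation}

\noindent \textbf{One factor.}
For bounded $d \times d$ matrix-valued functions $F, G$ of
$a_{1}, \dotsc, a_{m}$, put $\inner{F}{G} = \E \tr (F^{T} G)$ and
$\Lnorm{F} = \inner{F}{F}^{1/2}$. Let $\E_{i}$ denote the average over $a_{i}$
with the other samples held fixed. By (\ref{eq:basic}), we have
$\Lnorm{Z_{i}}^{2} \leq \tr M = 1$ and $\Lnorm{Z_{i} F} \leq \Lnorm{F}$.
Moreover,
\begin{align}
\Lnorm{Z_{i} F} & \leq \sqrt{\lambda}\, \Lnorm{F}
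&& \text{if $F$ does not depend on $a_{i}$,} \label{eq:first} \\
\Lnorm{\E_{i}[Z_{i} F]} & \leq \sqrt{\lambda}\, \Lnorm{F}
&& \text{for every $F$.} \label{eq:last}
\end{align}
For (\ref{eq:first}), average over $a_{i}$ first in
$\E \tr (F^{T} Z_{i}^{2} F)$ and use $\E Z_{i}^{2} \preceq \lambda I$. For
(\ref{eq:last}), note that $G = \E_{i}[Z_{i} F]$ does not depend on $a_{i}$, so
Cauchy--Schwarz and (\ref{eq:first}) give
\[
\Lnorm{G}^{2} = \inner{G}{Z_{i} F} = \inner{Z_{i} G}{F}
\leq \sqrt{\lambda}\, \Lnorm{G} \Lnorm{F}.
\]

\noindent \textbf{One product.}
Consider a sequence $i_{1}, \dotsc, i_{n}$ with exactly $\ell$ distinct indices.
If some index $i$ occurs only once, then
$\E \tr (Z_{i_{n}} \dotsm Z_{i_{1}}) = 0$, by averaging over $a_{i}$ first.
Otherwise we claim that
\begin{equation} \label{eq:word}
\abs{\E \tr (Z_{i_{n}} \dotsm Z_{i_{1}})} \leq \lambda^{\ell-1}.
\end{equation}
Set $F_{1} = Z_{i_{1}}$, and for $t = 2, \dotsc, n-1$ set
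\[
F_{t} =
\begin{cases}
\E_{i_{t}}[Z_{i_{t}} F_{t-1}] &
\text{if $i_{t}$ does not occur among $i_{t+1}, \dotsc, i_{n}$,} \\
Z_{i_{t}} F_{t-1} & \text{otherwise.}
\end{cases}
\]
A sample is averaged out only when no later factor depends on it, so
$\E \tr (Z_{i_{n}} \dotsm Z_{i_{1}}) = \inner{Z_{i_{n}}}{F_{n-1}}$. No step of
the recursion increases the $L^{2}$ norm. The norm is multiplied by at most
$\sqrt{\lambda}$ at the first occurrence of an index, by (\ref{eq:first}), and
also at the last occurrence, by (\ref{eq:last}). As every index is repeated,
these occurrences occupy $2\ell$ different positions, two of which are $1$ and
$n$. Therefore
$\Lnorm{F_{n-1}} \leq (\sqrt{\lambda})^{2\ell-2} \Lnorm{F_{1}} \leq
\lambda^{\ell-1}$, and Cauchy--Schwarz gives (\ref{eq:word}).

\vspace{6pt}
\noindent \textbf{All products.}
Let $p = \lceil \log (r/\beta) \rceil \geq 1$. Since $\epsilon < \gamma \leq 1$,
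the hypothesis gives $m\lambda \geq 60\, \epsilon^{-2} p \geq p$. Expand
$\E \tr S^{2p}$ as a sum over sequences of length $2p$. A nonzero term has
$\ell \leq p$ distinct indices, and there are at most
$\binom{m}{\ell} \ell^{2p} \leq p^{2p} m^{\ell}/\ell!$ sequences for each such
$\ell$. By (\ref{eq:word}) and $r = 1/\lambda$,
\[
\E \norm{S}^{2p} \leq \E \tr S^{2p}
\leq r p^{2p} \sum_{\ell=1}^{p} \frac{(m\lambda)^{\ell}}{\ell!}
\leq r p^{2p} \Big(\frac{m\lambda}{p}\Big)^{p}
\sum_{\ell=1}^{p} \frac{p^{\ell}}{\ell!}
\leq r\, (e p m \lambda)^{p}.
\]
Markov's inequality and $8e^{2} < 60$ now give
\begin{equation} \label{eq:tail}
\prob{\norm{\tilde{M} - M} > \frac{\epsilon \lambda}{\sqrt{8}}}
\leq r \Big(\frac{8 e p}{\epsilon^{2} m \lambda}\Big)^{p}
\leq r e^{-p} \leq \beta.
\end{equation}
Finally, the eigenvector equation for $\tilde{v}$ implies
$\norm{v - \tilde{v}} \leq \sqrt{8}\, \norm{\tilde{M} - M}/(\gamma\lambda)$; the
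short calculation is in the Appendix. Outside the event in (\ref{eq:tail}), this
is at most $\epsilon/\gamma$. \qed
\end{proof}

Since $r \leq d$, a constant $\beta$ gives the sample size
$O(\epsilon^{-2} r \log d)$ of \cite[Theorem 2]{Kamath20}. For general $\beta$
we get $O(\epsilon^{-2} r (\log d + \log (1/\beta)))$ for the same estimator
$\tilde{v}$, which covers the high-probability assertion of that theorem as
well.

\section{Discussion}
\noindent \textbf{Why noncommutativity costs nothing.}
The shortest product in which repeated samples interleave is
$Z_{2} Z_{1} Z_{2} Z_{1}$. For scalars one would reorder it as
$Z_{2}^{2} Z_{1}^{2}$. The recursion instead forms $Z_{1}$, $Z_{2} Z_{1}$ and
$\E_{1}[Z_{1} Z_{2} Z_{1}]$, whose $L^{2}$ norms are at most $1$,
$\sqrt{\lambda}$ and $\lambda$. Each variance is collected as two square roots
at two different places, so equal factors never have to be adjacent. The price
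of the crude count that follows is a larger constant than the matrix Bernstein
inequality would give.

\vspace{6pt}
\noindent \textbf{The sign in Theorem~\ref{thm:eigen}.}
Kamath et al.\ write their perturbation with a $\pm$ sign, and their proof
chooses this sign separately for each input. Theorem~\ref{thm:eigen} spells out
that reading, in the form used by Moosavi-Dezfooli et
al.~\cite{Dezfooli17anal}. With one fixed sign the bound is false. Let $X$ be
uniform on $\{e_{1}, -e_{1}\}$. Put $f(x) = 1$ and $\A(x) = -2e_{1}$ if
$x_{1} > 0$, and put $f(x) = 2$ and $\A(x) = 2e_{1}$ otherwise. The halfspace
assumption holds, $\lambda = 1$, and the right side of the bound equals $1$.
However, a fixed $u$ fools $e_{1}$ only if $u_{1} \leq -1$, and fools $-e_{1}$
only if $u_{1} > 1$, so its fooling rate is at most $1/2$. In general, a union
bound shows that the better fixed sign achieves at least half of the right side.

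\vspace{6pt}
\noindent \textbf{Fooling rate of the sampled direction.}
The proof of Theorem~\ref{thm:eigen} works for any unit vector $w$ in place of
$v$, with $w^{T} M w$ in place of $\lambda$. Outside the event in
(\ref{eq:tail}),
\[
\tilde{v}^{T} M \tilde{v} \geq \tilde{\lambda} - \norm{\tilde{M} - M}
\geq \lambda - 2 \norm{\tilde{M} - M} \geq (1-\epsilon)\lambda.
\]
Thus, with probability at least $1-\beta$ over the sample, the bound of
Theorem~\ref{thm:eigen} holds on a fresh input for $u = (\rho/\delta)\tilde{v}$,
with $(1-\epsilon)\lambda$ in place of $\lambda$. This needs no spectral gap,
because the proof of (\ref{eq:tail}) is valid for every $0 < \epsilon \leq 1$.

\section{Conclusion}
We have proved the sample bound for SVD-Universal from the spectral theorem and
the inequalities of Cauchy--Schwarz and Markov. The key step is to gain one
factor $\sqrt{\lambda}$ when a sample enters a product and another when it
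leaves. After this step, the moment calculation is the same as for a sum of
bounded scalar random variables.

\section{Appendix}
The last step in the proof of Theorem~\ref{thm:sample} is a standard special
case of the Davis--Kahan theorem~\cite{Davis70}. We prove it by the usual
residual calculation (see Yu et al.~\cite{Yu15}), so that no cited result is
needed anywhere in the argument.

\begin{theorem} \label{thm:residual}
In the notation of Section~\ref{sec:univ}, if the second largest eigenvalue of
$M$ is at most $(1-\gamma)\lambda$ with $\gamma > 0$, then
$\norm{v - \tilde{v}} \leq \sqrt{8}\, \norm{\tilde{M} - M}/(\gamma\lambda)$.
\end{theorem}
\begin{proof}
Write $\tilde{v} = cv + w$ with $w \perp v$ and $0 \leq c \leq 1$. Then
$\norm{v - \tilde{v}}^{2} = 2(1-c) \leq 2(1-c^{2}) = 2\norm{w}^{2}$. The matrix
$\lambda I - M$ sends $v$ to zero, and its eigenvalues on $v^{\perp}$ are at
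least $\gamma\lambda$. Hence
\[
\gamma\lambda \norm{w} \leq \norm{(\lambda I - M)\tilde{v}}
= \norm{(\lambda - \tilde{\lambda})\tilde{v} + (\tilde{M} - M)\tilde{v}}
\leq 2 \norm{\tilde{M} - M},
\]
where $\abs{\lambda - \tilde{\lambda}} \leq \norm{\tilde{M} - M}$ is the
triangle inequality for the spectral norm. Combining the two bounds proves the
claim. \qed
\end{proof}

\end{document}
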